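# A Reward-Free Warm-Up Makes Black-Box Planning Minimax Optimal in Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in linear mixture Markov decision processes (MDPs) when the reward can be optimized only through a black-box planner. The planner takes one fully specified model and returns an optimal or $\alpha$-approximate policy. Known algorithms with optimal worst-case regret need optimistic planning, while exploring first and planning once gives regret of order $K^{2/3}$ over $K$ episodes.

We show that a reward-free warm-up closes this gap. After $N$ episodes spent maximizing truncated trajectory uncertainty, every policy value is affine in the $d$-dimensional model parameter, throughout the confidence set, up to error $\tilde O(d^2/N)$. The warm-up needs only a constant-factor maximizer of the uncertainty, which dynamic programming provides in explicit MDPs. With an exact planner called on randomly perturbed models, we obtain regret $\tilde O(d\sqrt K)$, which is horizon-free and minimax optimal. With any $\alpha$-approximate planner, we obtain $\alpha$-regret $\tilde O(d^{3/2}\sqrt K)$. We also prove that a learner that plays only the planner's outputs needs exponentially many queries to avoid linear regret.

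## 1 Introduction

Model-based reinforcement learning (RL) alternates between fitting a model and planning in it. The planner is often a specialized solver for one objective. The state space may be too large to enumerate, the policies may be constrained, or the objective may be hard to optimize exactly.

Worst-case regret theory asks for more than such a solver provides. It either maximizes jointly over policies and models (Ayoub et al., 2020) or inserts bonuses into value iteration (Zhou & Gu, 2022). Posterior sampling needs only an ordinary planner, but its general guarantee is Bayesian (Osband & Van Roy, 2014). Wang & Li (2023) asked whether randomized models can achieve optimal worst-case regret, and gave a partial answer by randomizing the reward instead. This leaves the following question.

> *Can a planner that solves only the original task, in one model at a time, be turned into a learner with optimal horizon-free regret?*

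We answer it for linear mixture MDPs. Our starting point is the reward-free method of Zhang, Zhang & Gu (2023). They maximize the truncated sum of uncertainties along a trajectory, with regression weights that reflect both noise and estimation error. After $N$ episodes, this determines all values to accuracy $\tilde O(d/\sqrt N)$. We show that the same principle makes all values *affine* in the parameter to accuracy $\tilde O(d^2/N)$. Linearizing the problem therefore costs $N+\tilde O(Kd^2/N)$ regret, which is the minimax rate when $N\approx d\sqrt K$.

Our contributions are as follows. Here $\rho\ge1$ is the factor within which the warm-up can maximize uncertainty. For explicit MDPs, $\rho<1.6$.

- With an exact planner, we obtain regret $\tilde O(d\sqrt{\rho K})$ using at most one oracle call per episode. For constant $\rho$, this matches the $\Omega(d\sqrt K)$ lower bound.
- With an $\alpha$-approximate planner, we obtain $\alpha$-regret $\tilde O(d^{3/2}\sqrt{\rho K})$. The approximation ratio is preserved, and the reward can be any bounded function of the trajectory.
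- Learners with subexponentially many queries suffer regret $\Omega(\min\{K,\sqrt{\rho dK}\})$. They suffer $\Omega(K)$ if they play only the planner's outputs. Thus both the factor $\sqrt{\rho K}$ and exploration outside the planner are necessary.

**Notation.** We write $\|v\|_\Lambda=\sqrt{v^\top\Lambda v}$ and $[y]_\pm=\max\{\pm y,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and TV denotes total variation distance. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides polylogarithmic factors. A bound is *horizon-free* if it depends at most polylogarithmically on the horizon $H$.

## 2 Related Work

**Horizon-free RL.** Zhou & Gu (2022) obtain regret $\tilde O(d\sqrt K+d^2)$ for linear mixture MDPs and prove an $\Omega(d\sqrt K)$ lower bound. They introduced regression weights that combine variance and uncertainty. Wang et al. (2024) give a likelihood-based analysis for general model classes. Both methods plan optimistically.

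**Reward-free RL.** The problem was introduced by Jin et al. (2020). Chen et al. (2022) use truncated trajectory uncertainty to learn a model for any plug-in solver, and Zhang, Zhang & Gu (2023) make this approach optimal and horizon-free. Committing to the plug-in policy gives regret $\tilde O((dK)^{2/3})$. Sherman et al. (2024) use a reward-free warm-up for policy optimization. Local expansions in the model parameter are familiar from linear-quadratic control (Mania et al., 2019; Kargin et al., 2022).

**Learning with offline oracles.** Our planning phases build on linear bandit techniques. The $2d$-vertex confidence set is due to Dani et al. (2008). Wagenmaker et al. (2021) control regret through Gaussian widths. A recent preprint (arXiv:2612.40460) uses randomized sampling and Gaussian comparison to obtain the optimal linear bandit rate with one optimization call per round. Theorem 5.1 is a counterpart for MDPs, where values are polynomials of degree up to $H$ in the parameter.

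For probing independent items, Agarwal et al. (2023) convert offline algorithms for monotone problems into online ones. Hu & Ghuge (2026) and Zhuo & Nagarajan (2026) sharpen the rates, and Harada et al. (2026) go beyond monotonicity. These works exploit product structure, and we claim no improvement in that special case.

**Table 1.** Worst-case regret up to logarithmic factors. The third row concerns kernelized regulators, and the others concern linear mixture MDPs.

| Method | Optimization required | Regret |
|---|---|---|
| Ayoub et al. (2020) | over policies and models | $d\,\mathrm{poly}(H)\sqrt K$ |
| Zhou & Gu (2022) | value iteration with bonuses | $d\sqrt K+d^2$ |
| Wang & Li (2023) | exact planning for modified rewards | $d^{3/2}\mathrm{poly}(H)\sqrt K$ |
| Zhang, Zhang & Gu (2023), then commit | planner and exploration oracle | $(dK)^{2/3}$ |
| **Theorem 5.1** | exact planner and $\rho$-explorer | $d\sqrt{\rho K}$ |
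| **Theorem 5.2** ($\alpha$-regret) | $\alpha$-planner and $\rho$-explorer | $d^{3/2}\sqrt{\rho K}$ |

## 3 Preliminaries

We consider an episodic MDP with horizon $H$, a fixed initial state $s_1$, and finite but possibly huge state and action spaces. Write $x=(s,a)$. A trajectory $\tau=(x_1,\dots,x_H,s_{H+1})$ earns a known reward $r(\tau)\in[0,1]$. This includes additive rewards whose total is at most one.

**Definition 3.1 (Linear mixture MDP).** The transition kernel is $p_{\theta^*}$ for an unknown $\theta^*\in\mathbb R^d$ with $\|\theta^*\|\le1$, where
$$p_\theta(s'|x)=\phi_0(s'|x)+\langle\phi(s'|x),\theta\rangle .$$
The learner can evaluate $\phi_0$ and $\phi$. For every $x$, they satisfy $\sum_{s'}\phi_0=1$, $\sum_{s'}\phi=0$ and $\sum_{s'}\|\phi\|\le G$, where $G\ge1$.

The usual definition has kernel $\langle\varphi,\vartheta\rangle$, with $\|\vartheta\|\le B$ and $\|\sum_{s'}\varphi(s'|x)v(s')\|\le1$ for all $[0,1]$-valued $v$. It is a special case. Fix a state $s_0$ and take
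$$\phi_0=\mathbb 1\{s'=s_0\},\qquad \phi=B\Big(\varphi-\phi_0\sum_{s''}\varphi(s''|x)\Big),\qquad \theta^*=\vartheta/B,\qquad G=(2d+1)B .$$

For arbitrary $\theta\in\mathbb R^d$, define the kernel $P_\theta(\cdot|x)$ by normalizing $[p_\theta(\cdot|x)]_+$. Then $P_{\theta^*}=p_{\theta^*}$. Let $\mathbb E^\pi_\theta$ denote expectation under policy $\pi$ and kernel $P_\theta$, and let $V(\pi;\theta)=\mathbb E^\pi_\theta r(\tau)$. Fix any finite class $\Pi$ of possibly history-dependent policies.

**Definition 3.2 ($\alpha$-planner).** For $\alpha\in(0,1]$ and any input $\theta$, the planner returns $\mathrm{Plan}(\theta)\in\Pi$ with
$$V(\mathrm{Plan}(\theta);\theta)\ge\alpha\max_{\pi\in\Pi}V(\pi;\theta).$$
It is *exact* if $\alpha=1$.

**Definition 3.3 ($\rho$-explorer).** Given $\theta$ and a pseudo-reward $u(x)\ge0$, the explorer returns an executable policy $\pi'=\mathrm{Explore}(\theta,u)$, not necessarily in $\Pi$, with
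$$\rho\,\mathbb E^{\pi'}_\theta\min\Big\{1,\sum_hu(x_h)\Big\}\ \ge\ \max_{\pi\in\Pi}\mathbb E^\pi_\theta\min\Big\{1,\sum_hu(x_h)\Big\}.$$

Each oracle works in the single known model $P_\theta$. Both must accept the clipped kernels just defined.

Let $\pi^*$ maximize $V(\cdot\,;\theta^*)$ over $\Pi$. Write $V^*=V(\pi^*;\theta^*)$ and $\Delta(\pi)=V^*-V(\pi;\theta^*)$. If $\pi^{(k)}$ is played in episode $k$, the $\alpha$-regret is
$$\mathrm{Reg}_\alpha(K)=\sum_{k=1}^K\big[\alpha V^*-V(\pi^{(k)};\theta^*)\big].$$

## 4 Algorithms

Our learners share an exploration phase, which is followed by one of two planning phases. They stop after $K$ episodes in total. Throughout,
$$\iota=\log(200dGHK^3),\qquad \beta=5\sqrt{d\iota},$$
and $R\ge\beta$ is a radius specified later.

**Weights and pseudo-rewards.** A *frame* $f=(\theta_f,\Lambda_f)$ describes the ellipsoid $\mathcal E_f=\{\theta:\|\theta-\theta_f\|_{\Lambda_f}\le R\}$. It is *valid* if $\theta^*\in\mathcal E_f$. Suppressing the argument $(s'|x)$, define
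$$w=R\|\phi\|_{\Lambda_f^{-1}},\qquad q=[p_{\theta_f}]_++4w,\qquad J(x)=\sum_{s'}\frac{\phi\phi^\top}{q},$$
$$u_f(x)=64\sum_{s'}\frac{w^2}{q}=64R^2\operatorname{tr}\big(\Lambda_f^{-1}J(x)\big).$$
Ratios are set to zero when $\phi=0$. The two terms of $q$ are the aleatoric and epistemic uncertainty of the indicator of $s'$. The truncated uncertainty of a trajectory, and its mean, are
$$F_f(\tau)=\min\Big\{1,\sum_hu_f(x_h)\Big\},\qquad U_f(\pi;\theta)=\mathbb E^\pi_\theta F_f .$$

This follows the design of Zhang, Zhang & Gu (2023), with two changes. We regress on next-state indicators, because a black-box planner supplies no value functions. We also sum squared widths, which is what a second-order bound requires.

**Estimation.** Given a trajectory and a frame, successively let $\omega_h$ be the largest number in $[0,1]$ with $\sum_{i\le h}\omega_iu_f(x_i)\le1$. Set
$$X=\sum_h\omega_hJ(x_h),\qquad b=\sum_h\omega_h\Big[\frac{\phi}{q}(s_{h+1}|x_h)-\sum_{s'}\frac{\phi_0\,\phi}{q}(s'|x_h)\Big].$$
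By construction,
$$\operatorname{tr}(\Lambda_f^{-1}X)=F_f/(64R^2).\tag{1}$$
To *log* an episode means to store its policy, frame and statistics as the next entry $(\pi_t,f_t,X_t,b_t)$ of a list. Define
$$\Gamma_t=I+\sum_{i<t}X_i,\qquad \hat\theta_t=\Gamma_t^{-1}\sum_{i<t}b_i .$$

**Exploration phase.** This phase never uses $r$.

> **Algorithm 1 (Reward-free warm-up)**
> 1. For $t=1,\dots,N$, set $f_t=(\hat\theta_t,\Gamma_t)$. Play $\pi_t=\mathrm{Explore}(\hat\theta_t,u_{f_t})$ and log the episode.
> 2. Return the frame $f^\circ=(\theta^\circ,\Lambda^\circ)$ among $f_1,\dots,f_N$ that minimizes $U_{f_t}(\pi_t;\hat\theta_t)$.

**Planning phase with an exact planner.** The error of an estimate built from adaptively collected data can concentrate in one direction. Compensating with larger perturbations would cost a factor $\sqrt d$. We avoid this by replaying the logged policies to obtain independent data.

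> **Algorithm 2 (Replay and perturb)**
>
> For epochs $j=1,2,\dots$, with $n_j=2^{j-1}N$:
> 1. For each $t\le n_j$, play $\pi_t$ again and compute $(X_t',b_t')$ using $f_t$. Do not log these episodes.
> 2. Set $\tilde\theta_j=(I+\sum_{t\le n_j}X_t')^{-1}\sum_{t\le n_j}b_t'$.
> 3. For $t=n_j+1,\dots,2n_j$, draw $z_t\sim\mathcal N(0,\Gamma_t^{-1})$. Play $\pi_t=\mathrm{Plan}(\tilde\theta_j+2\kappa z_t)$ and log the episode with $f_t=f^\circ$.

**Planning phase with an approximate planner.** Let $e_1,\dots,e_d$ be the standard basis.

> **Algorithm 3 (Vertex search)**
>
> For $t=N+1,\dots,K$:
> 1. Among the $2d$ points $\hat\theta_t\pm\sqrt d\,\beta\,\Gamma_t^{-1/2}e_i$, choose $\theta_t$ maximizing $V(\mathrm{Plan}(\theta);\theta)$.
> 2. Play $\pi_t=\mathrm{Plan}(\theta_t)$ and log the episode with $f_t=f^\circ$.

In all three algorithms, $I\preceq\Lambda_{f_t}\preceq\Gamma_t$.

**Computational complexity.** Algorithms 1 and 2 make at most one oracle call per episode, and Algorithm 3 makes $2d$. Our analysis treats the expectations under known models in Algorithms 1 and 3 as exact. An additive error $\epsilon$ in them adds $O(\rho K\epsilon)$ to the regret bounds, so polynomially many simulated rollouts suffice. If the next states with nonzero features can be listed in polynomial time for each $x$, all work outside the oracles and the returned policies is polynomial. The state space is never enumerated.

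## 5 Main Results

### 5.1 Upper Bounds

**Theorem 5.1.** Given an exact planner and a $\rho$-explorer, run Algorithms 1 and 2 with
$$R=2000\sqrt d\,\iota,\qquad\kappa=320\sqrt\iota,\qquad N=\lceil d\iota^{3/2}\sqrt{\rho K}\rceil .$$
Then, for every linear mixture MDP, $\mathbb E\,\mathrm{Reg}_1(K)=O(d\iota^{5/2}\sqrt{\rho K})$.

**Theorem 5.2.** Given an $\alpha$-planner and a $\rho$-explorer, run Algorithms 1 and 3 with
$$R=3\sqrt d\,\beta,\qquad N=\lceil d^{3/2}\iota\sqrt{\rho K}\rceil .$$
Then, for every linear mixture MDP, $\mathbb E\,\mathrm{Reg}_\alpha(K)=O(d^{3/2}\iota\sqrt{\rho K})$.

**Corollary 5.3.** Suppose that the state and action spaces are listed explicitly and all Markov policies can be executed. Then no explorer needs to be supplied. Every polynomial-time $\alpha$-planner yields a polynomial-time learner with $\alpha$-regret $\tilde O(d^{3/2}\sqrt K)$. For $\alpha=1$, the regret is $\tilde O(d\sqrt K)$.

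### 5.2 Lower Bounds

For $B=2$ and $K\ge3d^2$, every learner has expected regret $\Omega(d\sqrt K)$ on some linear mixture MDP with total reward at most one (Zhou & Gu, 2022, Theorem 5.4). This holds for computationally unrestricted learners, which can implement both oracles themselves. Hence Theorem 5.1 is optimal up to logarithmic factors when $\rho=O(1)$.

The next theorem explains the role of the explorer. A *query* is an oracle call, an evaluation of the features at one state-action pair, or an episode. Its input is determined by the learner's previous observations and randomness.

**Theorem 5.4.** Let $d\ge45$, $\rho\ge2$ and $K\ge1$. For each statement below, there is a family of linear mixture MDPs with $H=3$ and $G=\sqrt d$, equipped with exact planners and $\rho$-explorers, for which it holds. The learner knows the family and makes at most $e^{d/16}$ queries.

(a) Every such learner has expected regret at least $\min\{K,\sqrt{\rho dK}\}/256$ on some member.

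(b) Every such learner that plays only policies returned by the planner has expected regret at least $K/256$ on some member.

**Remark 5.5.** Part (b) covers every scheme for perturbing or sampling models within this query budget. Model randomization alone therefore fails in the worst case, whereas it is minimax optimal when combined with reward-free exploration.

## 6 Proof Outline of Theorem 5.1

We derive the theorem from four lemmas, which are proved in Appendix A. Set $\delta=K^{-2}$, and assume $N<K$, since otherwise the bounds are trivial.

The first lemma is the main step. It says that truncated uncertainty bounds the nonlinearity of the value, with no dependence on $H$.

**Lemma 6.1 (Linearization).** Let $f$ be valid, let $\theta\in\mathcal E_f$, and let $\pi$ be any policy. There is a vector $g$ with $gg^\top\preceq\mathbb E^\pi_\theta X$ such that, for all $\theta'\in\mathcal E_f$,
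$$\big|V(\pi;\theta')-V(\pi;\theta)-\langle g,\theta'-\theta\rangle\big|\le4U_f(\pi;\theta).$$
Moreover, $U_f(\pi;\theta)\le6U_f(\pi;\theta')$.

The second lemma concerns the logged data. Let $\bar X_t$ be the mean of $X_t$ given $(\pi_t,f_t)$, and let $\bar\Gamma_t=I+\sum_{i<t}\bar X_i$.

**Lemma 6.2.** Suppose that at most $2K$ episodes are logged. Then, always,
$$\sum_t\operatorname{tr}(\Gamma_t^{-1}X_t)\le4d\iota .\tag{2}$$
With probability at least $1-\delta$, all frames are valid and, for all $t$,
$$\|\hat\theta_t-\theta^*\|_{\Gamma_t}\le\beta,\qquad\Gamma_t\preceq8\bar\Gamma_t .\tag{3}$$

Let $g_\pi$ be the vector of Lemma 6.1 for the frame $f^\circ$ and the point $\theta^*$. Put $\varepsilon=10^5\rho R^2d\iota/N$.

**Lemma 6.3.** With probability at least $1-2\delta$, the event of Lemma 6.2 holds and, for all $\pi\in\Pi$ and $\theta\in\mathcal E_{f^\circ}$,
$$\big|V(\pi;\theta)-V(\pi;\theta^*)-\langle g_\pi,\theta-\theta^*\rangle\big|\le\varepsilon .\tag{4}$$

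To measure how much a parameter error can mislead the planner, define
$$\Psi(v)=\max_{\pi\in\Pi}\big[\langle g_\pi-g_{\pi^*},v\rangle-\Delta(\pi)\big],\qquad W(\Sigma)=\mathbb E_{Z\sim\mathcal N(0,\Sigma)}\Psi(Z),$$
and let $W_t=W(\kappa^2\Gamma_t^{-1})$. The function $\Psi$ is convex and nonnegative, and $\Psi(0)=0$. Lemma 6.1 and (1) give
$$\|g_\pi\|_{(\Lambda^\circ)^{-1}}\le\frac1{8R},\qquad\Psi(v)\le\frac{\|v\|_{\Lambda^\circ}}{4R}.\tag{5}$$
Thus $W_t\le\kappa\sqrt d/(4R)\le1$ for $t>N$. By Lemma D.3, $W_t$ is nonincreasing in $t$.

Let $\mathcal G_j$ be the event that (3) holds for all $t\le n_j+1$ and that (4) holds. These events decrease in $j$, and $\mathcal G_j$ is determined before epoch $j$. Let $\mathbb E_j$ denote expectation given the history before that epoch.

**Lemma 6.4.** On $\mathcal G_j$, for $n_j<t\le2n_j$,
$$\mathbb E_j\big[2W_t+\tfrac12\Delta(\pi_t)\big]\le W_{n_j+1}+2\kappa\sqrt{d\,\mathbb E_j\operatorname{tr}(\Gamma_t^{-1}X_t)}+2\varepsilon+2\sqrt\delta .$$

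**Proof of Theorem 5.1.** Epoch $j$ begins after at least $n_j$ episodes. The number $m$ of epochs that begin is deterministic and satisfies $n_m<K$, so $m\le\iota$. For the analysis, let the last epoch finish. At most $2K$ episodes are then logged.

Let $j(t)$ be the epoch in which entry $t>N$ is logged, and set
$$S=\sum_{t>N}\mathbb E[\mathbb 1_{\mathcal G_{j(t)}}W_t].$$
For $j\ge2$, the quantity $\mathbb 1_{\mathcal G_j}W_{n_j+1}$ is at most $\mathbb 1_{\mathcal G_{j-1}}W_t$ for each of the $n_j/2$ entries of the preceding epoch. Hence
$$\sum_{j\le m}n_j\,\mathbb E[\mathbb 1_{\mathcal G_j}W_{n_j+1}]\le N+2S .$$
Summing Lemma 6.4 and using Cauchy–Schwarz with (2) gives
$$2S+\tfrac12\sum_{t>N}\mathbb E[\mathbb 1_{\mathcal G_{j(t)}}\Delta(\pi_t)]\le N+2S+2\kappa\sqrt{8Kd^2\iota}+4K\varepsilon+4 .$$
The terms $2S$ cancel. The complements of the events $\mathcal G_j$ contribute at most $4K\delta$ to $\sum_t\mathbb E\Delta(\pi_t)$. Therefore
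$$N+\sum_{t>N}\mathbb E\Delta(\pi_t)=O\Big(N+d\iota\sqrt K+\frac{\rho d^2\iota^3K}{N}\Big)=O(d\iota^{3/2}\sqrt{\rho K}).$$
Each logged policy is played at most $m+1\le2\iota$ times, and each play of a warm-up policy costs at most one. The theorem follows. ∎

## 7 Conclusion

Horizon-free reward-free exploration linearizes a linear mixture MDP at a cost comparable to the minimax regret. An ordinary planner then suffices for optimal regret, and an approximate planner suffices for $\sqrt K$ approximate regret.

Two gaps remain, each at most a factor $\sqrt d$ up to logarithms. We do not know the optimal dependence on $d$ for approximate planners, or the optimal joint dependence on $d$ and $\rho$ when $\rho$ is large.

## A Omitted Proofs in Sections 5 and 6

### A.1 Proof of Lemma 6.1

**Step 1: one transition.** Fix $x$ and put $\nu=\sum_{s'}w^2/q=u_f(x)/64$.

Every $\vartheta\in\mathcal E_f$ satisfies $|p_\vartheta-p_{\theta_f}|\le w$. Hence
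$$P_\vartheta\le[p_\vartheta]_+\le q .\tag{6}$$
Validity gives $p_{\theta_f}\ge-w$ and $p_\vartheta\ge-2w$. In particular, $|p_\vartheta-q|\le6w$.

Wherever $p_\vartheta<0$, we have $p_{\theta_f}<w$ and so $q\le5w$. At those states, $[p_\vartheta]_-\le2w\le10w^2/q$. Since $\sum_{s'}p_\vartheta=1$,
$$\|P_\vartheta-p_\vartheta\|_1=2\sum_{s'}[p_\vartheta]_-\le20\nu .$$

Let $\xi=\theta'-\theta$ and define
$$\psi=\frac\phi q-\sum_{s'}P_\theta\frac\phi q,\qquad \ell^0=\frac{\langle\phi,\xi\rangle}{q},\qquad \ell=\langle\psi,\xi\rangle .$$
Then $|\ell^0|\le2w/q\le1/2$. Thus $|\ell|\le1$, and $P_\theta(1+\ell)$ is a probability vector. Also,
$$\|P_\theta\ell^0-\langle\phi,\xi\rangle\|_1=\sum_{s'}|P_\theta-q||\ell^0|\le\tfrac12\cdot20\nu+\sum_{s'}6w\frac{2w}q=22\nu .$$
Because $\sum_{s'}\phi=0$, this implies $|\sum_{s'}P_\theta\ell^0|\le22\nu$. Hence $\|P_\theta\ell-\langle\phi,\xi\rangle\|_1\le44\nu$. Adding the clipping errors at $\theta$ and $\theta'$ gives $\|P_\theta(1+\ell)-P_{\theta'}\|_1\le84\nu$. Together with (6), we obtain
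$$\mathrm{TV}\big(P_\theta(1+\ell),P_{\theta'}\big)\le u_f(x),\qquad\sum_{s'}P_\theta\ell^2\le4\nu=\frac{u_f(x)}{16}.\tag{7}$$

**Step 2: a stopped likelihood ratio.** In this proof, write $\mathbb E=\mathbb E^\pi_\theta$, $F=F_f$ and $U=\mathbb EF$. Let $\psi_h$ and $\ell_h$ denote the values at $(s_{h+1}|x_h)$. Define
$$\chi_h=\mathbb 1\Big\{\sum_{i\le h}u_f(x_i)\le1\Big\},\qquad A=\sum_h\chi_hu_f(x_h),\qquad L_h=\prod_{i\le h}(1+\chi_i\ell_i).$$
The indicator $\chi_h$ is known before $s_{h+1}$ is drawn, so $L_h$ is a nonnegative martingale with $L_0=1$. We also have $\chi_h\le\omega_h$ and $A\le F\le1$.

Let $\sigma^2=\mathbb E(L_H-1)^2$ and $L^*=\max_h|L_h-1|$. Doob's inequality gives $\mathbb E(L^*)^2\le4\sigma^2$. By (7),
$$\sigma^2=\mathbb E\sum_hL_{h-1}^2\chi_h\ell_h^2\le\frac1{16}\mathbb E\big[(2+2(L^*)^2)A\big]\le\frac U8+\frac{\sigma^2}2 .$$
Thus $\sigma^2\le U/4$.

The nonlinear part of $L_H$ is
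$$D=L_H-1-\sum_h\chi_h\ell_h=\sum_h(L_{h-1}-1)\chi_h\ell_h .$$
This is a martingale sum with predictable variation at most $(L^*)^2A/16$. Lemma D.1 and Cauchy–Schwarz give
$$\mathbb E|D|\le\tfrac34\mathbb E[L^*\sqrt A]\le\tfrac34\cdot2\sigma\sqrt U\le\tfrac34U .\tag{8}$$

Let $Q$ be the trajectory law with density $L_H$ relative to the law under $(\pi,P_\theta)$. Then
$$|\mathbb E_QF-U|=|\mathbb E[(L_H-1)F]|\le\sigma\sqrt U\le U/2.\tag{9}$$

**Step 3: coupling.** Let $Q'$ be the trajectory law under $(\pi,P_{\theta'})$. Under $Q$, step $h$ uses the kernel $P_\theta(1+\chi_h\ell)$. While the two trajectories agree, use the same actions and couple their next states maximally.

By (7), the probability that they first differ at a step with $\chi_h=1$ is at most the mean of $A$ under either law. If they first differ at a step with $\chi_h=0$, then $F=1$ on both trajectories. Therefore
$$\mathrm{TV}(Q,Q')\le2\min\{\mathbb E_QF,\mathbb E_{Q'}F\}.\tag{10}$$
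From (9) and (10), $U/2\le\mathbb E_QF\le3\mathbb E_{Q'}F$. This proves the last claim of the lemma. The same inequalities give $\mathrm{TV}(Q,Q')\le3U$.

Finally, set $g=\mathbb E[r\sum_h\chi_h\psi_h]$, which does not depend on $\theta'$. Then
$$\mathbb E_Qr=V(\pi;\theta)+\langle g,\xi\rangle+\mathbb E[rD].$$
By (8), the linearization error is at most $3U+\frac34U\le4U$. For any $v$, Cauchy–Schwarz, orthogonality of martingale increments and (6) give
$$\langle g,v\rangle^2\le\mathbb E\sum_h\chi_h\langle\psi_h,v\rangle^2\le\mathbb E\sum_h\omega_hv^\top J(x_h)v=v^\top(\mathbb EX)v .\qquad∎$$

### A.2 Proof of Lemma 6.2

**Deterministic bounds.** Put $T=4GHK$. If $\Lambda_f\preceq T^2I$, then $q\ge4R\|\phi\|/T$. Thus $\operatorname{tr}J(x)\le GT$ and $\|X\|\le GHT$. Since $1+2KGHT\le T^2$, induction shows that $\Gamma_t\preceq T^2I$ and $\bar\Gamma_t\preceq T^2I$ for all $t$.

By (1), $\operatorname{tr}(\Gamma_t^{-1}X_t)\le1$. Hence
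$$\operatorname{tr}(\Gamma_t^{-1}X_t)\le2\log\big(1+\operatorname{tr}(\Gamma_t^{-1}X_t)\big)\le2\log\frac{\det\Gamma_{t+1}}{\det\Gamma_t}.$$
Summing over $t$ gives at most $4d\log T$, which proves (2).

**One episode.** Let $f$ be valid, and take $\psi_h$ from Section A.1 with $\theta=\theta^*$. Then
$$M:=b-X\theta^*=\sum_h\omega_h\psi_h$$
is a martingale sum. By the definition of $q$ and (6),
$$\|\psi_h\|_{\Lambda_f^{-1}}\le\frac1{2R},\qquad\mathbb E[\psi_h\psi_h^\top\mid x_1,\dots,x_h]\preceq J(x_h).\tag{11}$$
If $\|v\|_{\Lambda_f}\le2R$, then $|\langle v,\psi_h\rangle|\le1$, and $v^\top Xv\le1$ by (1). The inequalities $e^y\le1+y+y^2$ on $[-1,1]$ and $e^y\le1+2y$ on $[0,1]$ yield
$$\mathbb E\,e^{\langle v,M\rangle-v^\top Xv}\le1,\qquad\mathbb E\,e^{v^\top Xv-2v^\top\bar Xv}\le1.\tag{12}$$

**All episodes.** Let $\lambda=2\sqrt{d\iota}$. Take a $\lambda/(8T)$-net of the Euclidean ball of radius $\lambda$, with at most $(17T)^d$ points.

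For each net point $v$, multiply each of the variables in (12) over those logged episodes in which $f_i$ is valid and $\|v\|_{\Lambda_{f_i}}\le2R$. This gives two nonnegative supermartingales. By Ville's inequality and a union bound, all of them remain below $e^{d\iota}$, except with probability $2(17T)^de^{-d\iota}\le\delta$.

Work on this event, and suppose inductively that $f_i$ is valid for $i<t$. Write $M_{<t}=\sum_{i<t}M_i$. Every net point $v'$ with $\|v'\|_{\Gamma_t}\le9\lambda/8\le2R$ satisfies
$$\langle v',M_{<t}\rangle\le\|v'\|_{\Gamma_t}^2+\lambda^2/4,\qquad\|v'\|_{\Gamma_t}^2\le2\|v'\|_{\bar\Gamma_t}^2+\lambda^2/4.\tag{13}$$
Any $v$ with $\|v\|_{\Gamma_t}=\lambda$ is within $\lambda/8$ of such a point in both the $\Gamma_t$ and $\bar\Gamma_t$ norms.

The second inequality in (13) gives $\|v'\|_{\bar\Gamma_t}\ge\lambda/2$. Hence $\|v\|_{\bar\Gamma_t}\ge3\lambda/8$, and so $\Gamma_t\preceq8\bar\Gamma_t$.

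Taking $v$ proportional to $\Gamma_t^{-1}M_{<t}$ in the first inequality gives
$$\tfrac78\lambda\|M_{<t}\|_{\Gamma_t^{-1}}\le\tfrac{97}{64}\lambda^2 .$$
Since $\hat\theta_t-\theta^*=\Gamma_t^{-1}(M_{<t}-\theta^*)$, we get $\|\hat\theta_t-\theta^*\|_{\Gamma_t}\le2\lambda+1\le\beta$.

The frame $f_t$ equals $(\hat\theta_i,\Gamma_i)$ for some $i\le t$. It is valid because $\beta\le R$, which completes the induction. ∎

### A.3 Proof of Lemma 6.3

Let $F_t$ be the realized uncertainty in warm-up episode $t$. By (1) and (2), $\sum_{t\le N}F_t\le256R^2d\iota$.

The conditional mean of $F_t$ is $U_t=U_{f_t}(\pi_t;\theta^*)$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E\exp(\sum_t(U_t/2-F_t))\le1$. Thus, with probability at least $1-\delta$,
$$\sum_{t\le N}U_t\le2\sum_{t\le N}F_t+2\log(1/\delta)\le514R^2d\iota .$$
Intersect this event with that of Lemma 6.2. For $\pi\in\Pi$,
$$U_{f^\circ}(\pi;\theta^*)\le6U_{f^\circ}(\pi;\theta^\circ)\le6\rho\min_{t\le N}U_{f_t}(\pi_t;\hat\theta_t)\le\frac{36\rho}N\sum_{t\le N}U_t\le\frac\varepsilon4 .$$
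The first and third inequalities use Lemma 6.1. The second uses Definition 3.3 and the choice of $f^\circ$. One more application of Lemma 6.1 gives (4). ∎

### A.4 Proof of Lemma 6.4

We use the following comparison between the replay error and a Gaussian vector. It is proved in Appendix B.

**Lemma A.1.** Fix a history in $\mathcal G_j$ and let $\eta=\tilde\theta_j-\theta^*$. There is an event $\mathcal B$ of conditional probability at least $1-\delta$ on which $\|\eta\|_{\Lambda^\circ}\le20\sqrt{d\iota}$. For either sign,
$$\mathbb E_j[\mathbb 1_{\mathcal B}\Psi(\pm2\eta)]\le W_{n_j+1}+\sqrt\delta .$$

Write $z=z_t$, $v=\eta+2\kappa z$ and $a=g_{\pi_t}-g_{\pi^*}$. Let
$$\mathcal B'=\mathcal B\cap\{\|z\|_{\Gamma_t}\le3\sqrt{d\iota}\}.$$
By Gaussian concentration, $\mathcal B'$ has conditional probability at least $1-2\delta$. On $\mathcal B'$, the planner's input $\theta^*+v$ lies in $\mathcal E_{f^\circ}$, because
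$$\beta+20\sqrt{d\iota}+6\kappa\sqrt{d\iota}\le R .$$
Exactness of the planner and (4) then imply
$$\Psi(v)\le\langle a,v\rangle-\Delta(\pi_t)+2\varepsilon .$$
By the definition and convexity of $\Psi$,
$$\langle a,\eta\rangle\le\tfrac12\Psi(2\eta)+\tfrac12\Delta(\pi_t),\qquad2\Psi(\kappa z)\le\Psi(v)+\Psi(-\eta)\le\Psi(v)+\tfrac12\Psi(-2\eta).$$
Combining these inequalities shows that, on $\mathcal B'$,
$$Y:=2\Psi(\kappa z)+\tfrac12\Delta(\pi_t)-2\kappa\langle a,z\rangle\le\tfrac12\Psi(2\eta)+\tfrac12\Psi(-2\eta)+2\varepsilon .$$

By (5), we always have $Y\le\frac12+\kappa\|z\|_{\Gamma_t}/R$. The complement of $\mathcal B'$ therefore contributes at most $\sqrt{2\delta}\,(\frac12+\kappa\sqrt d/R)\le\sqrt\delta$ to $\mathbb E_jY$. Lemma A.1 gives
$$\mathbb E_jY\le W_{n_j+1}+2\varepsilon+2\sqrt\delta .$$

Finally, $\mathbb E_j\Psi(\kappa z)=\mathbb E_jW_t$ and $\mathbb E_j\langle g_{\pi^*},z\rangle=0$. Since $g_{\pi_t}g_{\pi_t}^\top\preceq\bar X_t$,
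$$\mathbb E_j\langle g_{\pi_t},z\rangle\le\sqrt{\mathbb E_j\|z\|_{\Gamma_t}^2\;\mathbb E_j\|g_{\pi_t}\|_{\Gamma_t^{-1}}^2}\le\sqrt{d\,\mathbb E_j\operatorname{tr}(\Gamma_t^{-1}X_t)} .$$
Substituting these into the bound on $\mathbb E_jY$ proves the lemma. ∎

### A.5 Proof of Theorem 5.2 and Corollary 5.3

**Proof of Theorem 5.2.** Lemmas 6.1–6.3 require only $R\ge\beta$. Work on the event of Lemma 6.3 and fix $t>N$.

Since $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$, (3) places $\theta^*$ in the convex hull of the $2d$ candidates. Each candidate is within $(\sqrt d+1)\beta$ of $\theta^*$ in the $\Gamma_t$ norm. It is therefore within $(\sqrt d+2)\beta\le R$ of $\theta^\circ$ in the $\Lambda^\circ$ norm, so (4) applies to it.

Some candidate $\theta$ has $\langle g_{\pi^*},\theta-\theta^*\rangle\ge0$. For this candidate,
$$V(\pi_t;\theta_t)\ge V(\mathrm{Plan}(\theta);\theta)\ge\alpha V(\pi^*;\theta)\ge\alpha V^*-\varepsilon .$$
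Applying (4) to $\pi_t$ gives
$$\alpha V^*-V(\pi_t;\theta^*)\le2\varepsilon+R\|g_{\pi_t}\|_{\Gamma_t^{-1}}\le2\varepsilon+R\sqrt{\operatorname{tr}(\Gamma_t^{-1}\bar X_t)} .$$
Taking expectations and using Cauchy–Schwarz with (2),
$$\mathbb E\,\mathrm{Reg}_\alpha(K)\le N+2K\varepsilon+R\sqrt{4Kd\iota}+2K\delta=O(d^{3/2}\iota\sqrt{\rho K}).\qquad∎$$

**Proof of Corollary 5.3.** The recursion
$$Y_{H+1}=1,\qquad Y_h(s)=\min_ae^{-u(s,a)}\sum_{s'}P_\theta(s'|s,a)Y_{h+1}(s')$$
finds a Markov policy that maximizes $\mathbb E^\pi_\theta[1-e^{-\sum_hu(x_h)}]$ over all policies. For $y\ge0$,
$$(1-1/e)\min\{1,y\}\le1-e^{-y}\le\min\{1,y\}.$$
The recursion is therefore an explorer with $\rho=e/(e-1)$. Apply Theorems 5.1 and 5.2. ∎

## B Proof of the Lemma in Appendix A

**Proof of Lemma A.1.** All probabilities are conditional on the fixed history. Write $n=n_j<K$, $\Gamma=\Gamma_{n+1}$ and $\bar\Gamma=\bar\Gamma_{n+1}$. For $t\le n$, define
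$$\hat X_t=\bar\Gamma^{-1/2}X_t'\bar\Gamma^{-1/2},\qquad\hat M_t=\bar\Gamma^{-1/2}(b_t'-X_t'\theta^*).$$
These pairs are independent across $t$, and $\mathbb EX_t'=\bar X_t$. All their frames are valid and satisfy $\Lambda_{f_t}\preceq\Gamma\preceq8\bar\Gamma$. By (1) and (11),
$$\sum_t\mathbb E\hat X_t\preceq I,\qquad\operatorname{tr}\hat X_t\le R^{-2},\qquad\mathbb E\hat M_t=0,\qquad\mathbb E\hat M_t\hat M_t^\top\preceq\mathbb E\hat X_t .$$
Moreover, $\hat M_t$ is a martingale sum whose increments have norm at most $2/R$. Their conditional second moments sum to at most $\operatorname{tr}\hat X_t$.

**The event $\mathcal B$.** Put
$$\Xi=\sum_t(\hat X_t-\mathbb E\hat X_t),\qquad\hat M=\sum_t\hat M_t,\qquad\Sigma=\sum_t\hat M_t\hat M_t^\top .$$
We apply Lemma D.2 in four ways.

1. For $\Xi$, take $c=\sigma^2=R^{-2}$. This gives $\|\Xi\|\le4\sqrt\iota/R\le1/2$, and hence $\sum_t\operatorname{tr}\hat X_t\le2d$.
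2. For $\hat M$, take $c=2/R$ and $\sigma^2=2d$. This gives $\|\hat M\|\le4\sqrt{d\iota}$.
3. For each $\hat M_t$, take $c=2/R$ and $\sigma=1/R$. This gives $\|\hat M_t\|\le1$.
4. For the centered versions of $\hat M_t\hat M_t^\top\mathbb 1\{\|\hat M_t\|\le1\}$, take $c=\sigma=1$. Together with item 3, this gives $\Sigma\preceq5\iota I$.

Let $\mathcal B$ be the event that all these conclusions hold. Its complement has probability at most $(n+3)\,2de^{-\iota}\le\delta$.

**Decomposing the error.** By the definition of $\tilde\theta_j$,
$$\bar\Gamma^{1/2}\eta=(I+\Xi)^{-1}(\hat M-\bar\Gamma^{-1/2}\theta^*).$$
Write $\eta=\bar\Gamma^{-1/2}\hat M+\eta'$. On $\mathcal B$,
$$\|\eta'\|_{\bar\Gamma}\le2(\|\Xi\|\|\hat M\|+1)\le\frac{32\sqrt d\,\iota}R+2\le3 .$$
It follows that $\|\eta\|_{\Lambda^\circ}\le\sqrt8\,(4\sqrt{d\iota}+3)\le20\sqrt{d\iota}$.

**Gaussian comparison.** By convexity,
$$\Psi(\pm2\eta)\le\tfrac12\Psi(\pm4\bar\Gamma^{-1/2}\hat M)+\tfrac12\Psi(\pm4\eta').$$
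On $\mathcal B$, Lemma D.3(iii) gives $\Psi(\pm4\eta')\le7W(144\bar\Gamma^{-1})$. Lemma D.3(iv) gives
$$\mathbb E\Psi(\pm4\bar\Gamma^{-1/2}\hat M)\le\mathbb E\,W(144\,\bar\Gamma^{-1/2}\Sigma\bar\Gamma^{-1/2}).$$
On $\mathcal B$, the last integrand is at most $W(720\iota\bar\Gamma^{-1})$. By (5) and $\Lambda^\circ\preceq8\bar\Gamma$, it is always at most $12\sqrt{\operatorname{tr}\Sigma}/R$. Since $\mathbb E\operatorname{tr}\Sigma\le d$, the complement of $\mathcal B$ contributes at most $12\sqrt{d\delta}/R\le\sqrt\delta$.

Using $\bar\Gamma^{-1}\preceq8\Gamma^{-1}$ and Lemma D.3(i)–(ii), we conclude that
$$\mathbb E[\mathbb 1_{\mathcal B}\Psi(\pm2\eta)]\le4W(720\iota\bar\Gamma^{-1})+\sqrt\delta\le W(92160\,\iota\,\Gamma^{-1})+\sqrt\delta\le W(\kappa^2\Gamma^{-1})+\sqrt\delta .\qquad∎$$

## C Proof of the Lower Bound

**Instances.** Fix $\gamma\in(0,1/2]$. The family is indexed by a secret $y\in\{\pm1\}^d$. There are $d$ coins, and coin $i$ shows $c\in\{\pm1\}$ with probability $(1+c\sqrt d\,\theta_i)/2$. The true parameter is $\theta^*=\gamma y/\sqrt d$.

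Entering coin $i$ produces two independent tosses $c,c'$, which are recorded in the state. The initial state offers three kinds of action.

- *Quit* leads to a sink and earns $1/2$.
- *Probe $i$* earns $0$. It enters coin $i$ with probability $2/\rho$ and the sink otherwise.
- *Password $a\in\{\pm1\}^d$* acts like quit if $a\ne y$. If $a=y$, it enters a uniformly random coin $i$ and earns
$$\tfrac12+\tfrac18\big[\gamma^2/4-(c-\gamma a_i)(c'-\gamma a_i)\big]\in[0,1].$$

Later actions have no effect, and the policies in $\Pi$ use a fixed default for them. The reward function does not depend on $y$. Among the features, only the transitions of the password actions do. In particular, $u_f$ does not depend on $y$, so our own algorithms fit the query model.

**The planner.** If the coins have mean vector $\mu$ under $P_\theta$, password $y$ has value
$$\tfrac12+\tfrac18\big[\gamma^2/4-\|\mu-\gamma y\|^2/d\big].$$
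The planner returns $y$ when this exceeds $1/2$, and returns quit otherwise. It is exact, and $V^*=1/2+\gamma^2/32$.

**The explorer.** Score quit and each probe by their exact expected truncated pseudo-rewards. Score password $a$ by $\min\{1,u(s_1,a)\}$. Return an action with the largest score $v$, breaking ties by a fixed rule. This procedure does not depend on $y$, and the returned action achieves at least $v$.

A wrong password achieves at most $2v$, and password $y$ achieves at most $v+(\rho/2)v$. Both are at most $\rho v$, so this is a $\rho$-explorer.

**Finding the secret is unlikely.** Call a query a *hit* if it evaluates or plays password $y$, or if it is an input on which the planner would return $y$. In the last case, fewer than $d/4$ coordinates satisfy $\mu_iy_i\le0$. By Hoeffding's inequality, any fixed query is a hit with probability at most $e^{-d/8}$ when $y$ is uniform.

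Consider a modified interaction in which the planner always returns quit and every password fails. Halt it just before probe number $m+1$, where
$$m=\lfloor\rho d/(256\gamma^2)\rfloor .$$
Let $\mathbb Q_y$ be its law when the coin means are $\gamma y$, and let $\mathbb Q_0$ be its law with fair coins. One toss contributes at most $\gamma^2$ to the relative entropy, so
$$\mathrm{KL}(\mathbb Q_y\|\mathbb Q_0)\le4m\gamma^2/\rho\le d/64 .$$

Let $p$ and $p_0$ be the probabilities of a hit under these two laws, averaged over $y$. Under $\mathbb Q_0$, the queries are independent of $y$, so $p_0\le e^{-d/16}$. Data processing gives
$$p\log(1/p_0)\le d/64+\log2 .$$
Hence $p\le1/2$ for $d\ge45$.

**Regret.** The real and modified interactions can be coupled to agree until the first hit or the halt. With probability at least $1/2$, the learner therefore either makes $m+1$ probes or never plays $y$. Its expected regret, averaged over $y$, is at least
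$$\frac12\min\Big\{\frac{\rho d}{512\gamma^2},\ \frac{K\gamma^2}{32}\Big\}.$$
Choosing $\gamma^2=\frac14\min\{1,\sqrt{\rho d/K}\}$ proves (a).

A learner that plays only the planner's outputs never probes, so only the second alternative can occur. Choosing $\gamma=1/2$ proves (b). ∎

## D Auxiliary Lemmas

**Lemma D.1 (Lenglart's inequality).** A finite, square-integrable martingale sum $D$ with predictable variation $\Theta$ satisfies $\mathbb E|D|\le3\,\mathbb E\sqrt\Theta$.

*Proof.* Stop just before the predictable variation exceeds $y^2$. Chebyshev's inequality gives
$$\Pr(|D|>y)\le\Pr(\Theta>y^2)+y^{-2}\,\mathbb E\min\{\Theta,y^2\}.$$
Integrate over $y>0$. ∎

**Lemma D.2 (Tropp, 2011, Corollary 1.3).** Let $Y_k$ be $d_1\times d_2$ martingale differences with $\|Y_k\|\le c$. Let $\Theta$ be the larger of $\|\sum_k\mathbb E_{k-1}Y_kY_k^\top\|$ and $\|\sum_k\mathbb E_{k-1}Y_k^\top Y_k\|$. Then
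$$\Pr\Big(\Big\|\sum_kY_k\Big\|\ge y,\ \Theta\le\sigma^2\Big)\le(d_1+d_2)\exp\Big(\frac{-y^2/2}{\sigma^2+cy/3}\Big).$$
In particular, for $d_1,d_2\le d$ and $y=2\sigma\sqrt\iota+2c\iota$, this probability is at most $2de^{-\iota}$.

**Lemma D.3.** The functions $\Psi$ and $W$ of Section 6 have the following properties.

(i) If $\Sigma\preceq\Sigma'$, then $W(\Sigma)\le W(\Sigma')$.

(ii) If $c\ge1$, then $cW(\Sigma)\le W(c^2\Sigma)$.

(iii) If $\Sigma\succ0$ and $\|v\|_{\Sigma^{-1}}\le1$, then $\Psi(v)\le7W(\Sigma)$.

(iv) For independent, bounded, mean-zero vectors $Y_t$, we have $\mathbb E\Psi(\sum_tY_t)\le\mathbb E\,W(9\sum_tY_tY_t^\top)$.

*Proof.* For (i), add independent Gaussian noise and apply Jensen's inequality. Part (ii) follows from convexity and $\Psi(0)=0$.

For (iii), let $\pi$ attain $\Psi(v)$ and put $a=g_\pi-g_{\pi^*}$. With probability at least $1/7$, a vector $Z\sim\mathcal N(0,\Sigma)$ satisfies $\langle a,Z\rangle\ge\|a\|_\Sigma\ge\langle a,v\rangle$. On this event $\Psi(Z)\ge\Psi(v)$, and elsewhere $\Psi(Z)\ge0$.

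For (iv), let $Z_t$ be independent standard normal variables with signs $\epsilon_t$. Symmetrization, followed by Jensen's inequality over the magnitudes $|Z_t|$, gives
$$\mathbb E\Psi\Big(\sum_tY_t\Big)\le\mathbb E\Psi\Big(2\sum_t\epsilon_tY_t\Big)\le\mathbb E\Psi\Big(\frac2{\mathbb E|Z_1|}\sum_tZ_tY_t\Big).$$
Now condition on the $Y_t$, and use (i) together with $2/\mathbb E|Z_1|\le3$. ∎
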